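\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{\bf Error--Shaping Event Triggers with Worst--Case Order--Optimal Inter--Event Times for a Class of Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nonlinear observer--based loops whose sensors and actuators communicate asynchronously through zero--order holds. The loop is assumed to have linear growth with constant $L$, and an input--to--state stability (ISS) Lyapunov function with linear gain $\kappa$. Policies that transmit plain samples cannot guarantee inter--event times longer than order $1/(L\kappa)$. We pass this limit by adding a linear error--feedback filter to each transmitter. If the transmitted signals enter linearly and reach the nonlinearity through at least $r\ge1$ integrations, and $\kappa$ also bounds the gain from additive disturbances, we obtain global asymptotic stability with a minimum inter--event time of order $\kappa^{-1/(r+1)}/L$. For each fixed $r$, no scheme with zero--order holds has a better worst--case order. If instead the vector field is of class $C^2$ near the origin, then after a finite transient the inter--event times are at least of order $1/(L\min\{n,1+\log\kappa\})$, where $n$ is the dimension of the loop. For Lipschitz plants with quadratic Lyapunov functions, a variant of the scheme satisfies a separation principle.
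\end{abstract}

\section{Introduction}

In event--triggered control, data are sent over the network only when a monitored error becomes too large \cite{Tab}. A basic measure of the quality of such a scheme is the time it guarantees between two transmissions. Etienne, Di Gennaro and Barbot \cite{EDB} considered nonlinear observer--based loops in which each node sees only its own signal. Under ISS and Lipschitz assumptions, their Theorem~1 states that a relative threshold and a timer at each node give asymptotic stability and a positive minimum inter--event time. This time is at best of order $1/(L\kappa)$, where $L$ is a Lipschitz constant and $\kappa$ is the ISS gain. They observe that their parameters are very conservative, and they ask for a better way to choose them and for a separation principle. Related and later works treat asynchronous state feedback \cite{MC,TC}, output feedback with timers derived from sampled--data bounds \cite{APDN}, decentralized dynamic triggers \cite{DBH}, and measurement noise \cite{SPH}.

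These schemes decide \emph{when} to transmit the current value of a signal. With zero--order holds, no such decision rule can improve the order $1/(L\kappa)$, even for linear loops; see Section~\ref{s:ex}. Longer intervals can be sought by running a model inside the hold \cite{LL}, or by redesigning the controller \cite{NG}.

The purpose of this paper is to pass that limit by changing \emph{what} is transmitted, while keeping the holds, the observer, the controller and the local information pattern of \cite{EDB}. Each node corrects its sample by a filtered version of its own past errors. Under assumptions implied by those of \cite{EDB}, we prove the following.
\begin{itemize}
\item For loops of order $r$ (Definition~\ref{d:order}), global asymptotic stability holds with a minimum inter--event time of order $\kappa^{-1/(r+1)}/L$, independent of the number of nodes (Theorem~\ref{t:1}). The case $r=0$ recovers the theorem of \cite{EDB}. The case $r=1$ only asks that the transmitted signals enter linearly and that $\kappa$ bound the gain from additive disturbances.
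\item If the vector field is $C^2$ near the origin, then no structure is needed to obtain, after a transient, inter--event times that depend only on $L$ and on the dimension, together with the decay rate of the continuous loop. A filter that uses only $L$ and $\kappa$ gives the order $1/(L\log\kappa)$ for large $\kappa$, again after a transient (Theorem~\ref{t:2}).
\item The exponent $1/(r+1)$ is optimal in the worst case, for every $r$ and among all piecewise constant signals. No redesign that keeps zero--order holds can improve it (Theorem~\ref{t:3}).
\end{itemize}

Error feedback is the principle of sigma--delta modulation \cite{DD} and of dynamic quantizers \cite{AS}. The closest analyses known to us concern spiking controllers \cite{S1,S2,S3}. They exploit the smallness of the integral of the emulation error, and obtain practical stability for nonlinear plants. Our change of variables \eqref{e:xi} is a higher--order version of the cancellation used in \cite{S2}. The small--gain treatment of sampling errors follows \cite{NT}. What is added here is the use of error shaping inside an asynchronous trigger, the resulting inter--event times, and the matching impossibility result.

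Section~\ref{s:pb} describes the loop and the nodes. Section~\ref{s:main} contains the hypotheses and the three theorems. Section~\ref{s:cl} treats linear and Lipschitz systems, including the separation principle. Section~\ref{s:ex} gives a comparison with plain sampling, and Section~\ref{s:con} concludes.

\medskip
\noindent{\sl Notation:} $|\cdot|$ is the Euclidean norm or the induced matrix norm, and $L_f$ is the Lipschitz constant of $f$. For a scalar transfer function $S(s)$, we write $Sw$ for the componentwise response to $w$ from rest. The letter $c$ denotes positive constants that may change from line to line. They depend neither on the solution nor on the time interval.

\section{Problem formulation and definitions}\label{s:pb}

\subsection{The Loop and the Triggering Policy}

Consider a plant $\dot x=f_s(x,\bar u)$, $y=h(x)$, an observer $\dot{\hat x}=f_o(\hat x,\bar u,\bar y)$ and a control law $u=\gamma(\hat x)$. Bars denote the values held at the receivers. Put $z=x-\hat x$ and $X=(\hat x,z)\in\R^n$. Split $v=(u,y)$ into blocks $v_1,\dots,v_N$, one for each node. The loop takes the form
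\begin{equation}\label{e:loop}
\dot X=G(X,E),\qquad v=H(X),\qquad E=\bar v-v .
\end{equation}
We work with \eqref{e:loop}, which also covers state feedback.

Let $S$ be a stable real rational function with $S(\infty)=1$. Node $i$ runs a minimal realization of $1-S$ on each component of its signal:
\begin{equation}\label{e:node}
\dot\eta_i=A_f\eta_i+B_f\eps_i,\quad \eta_i(0)=0,\qquad p_i=v_i-C_f\eta_i,\qquad \eps_i=\bar v_i-p_i .
\end{equation}
It transmits $p_i$ in place of $v_i$, so that $\bar v_i(t)=p_i(t^i_k)$ on $[t^i_k,t^i_{k+1})$. The transmission instants are $t^i_0=0$ and
\begin{equation}\label{e:rule}
t^i_{k+1}=\inf\big\{t\ge t^i_k+\tau \ :\ |p_i(t^i_k)-p_i(t)|>\sigma|v_i(t)|\big\},
\end{equation}
where $\tau>0$, $\sigma\ge0$ and $\inf\emptyset=\infty$. The node uses only $v_i$ and receives no messages. For $S=1$ this is the policy of \cite{EDB}. Stacking the nodes gives
\begin{equation}\label{e:shape}
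E=S\eps,\qquad p=v-(1-S)\eps,\qquad \dot p=\dot v-s(1-S)\eps .
\end{equation}
We set $\dot p=0$ for negative times.

\subsection{Definitions}

\begin{definition}[Stability]
The event--triggered loop is \emph{globally asymptotically stable} if $(X,\eta,\eps)(t)\to0$ for every $X(0)$, and $\sup_{t\ge0}|(X,\eta,\eps)(t)|\to0$ as $X(0)\to0$. It is \emph{globally exponentially stable} if $|(X,\eta,\eps)(t)|\le ce^{-at}|X(0)|$ for some $a>0$.
\end{definition}

\begin{definition}[Dissipation inequalities]
For a continuous function $V$, the inequality $\dot V\le w$ means that $V(X(t_2))-V(X(t_1))\le\int_{t_1}^{t_2}w$ for all $t_1\le t_2$, along every solution with piecewise continuous inputs.
\end{definition}

\section{Main results}\label{s:main}

\subsection{Hypotheses on the Loop}

The following assumptions are in force throughout this section.
\begin{enumerate}
\item[$(A_1)$] $H(0)=0$, $L_H\le1$, $G$ is locally Lipschitz, and $|G(X,E)|\le L(|X|+|E|)$.
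\item[$(A_2)$] There are $\kappa\ge1$ and a continuous $V\ge0$ with $V(0)=0$ such that $\dot V\le-|X|+\kappa|E|$ along $\dot X=G(X,E)$.
\end{enumerate}

\begin{remark}
These assumptions hold in the setting of \cite[Theorem~1]{EDB}. There $h$ and $\gamma$ are Lipschitz, and \cite[Lemma~1]{EDB} gives a Lipschitz $G$ and $\dot V\le-a_3(|X|)+b(|E|)$, with $a_3^{-1}$ and $b$ Lipschitz. Multiplying $V$ by a constant gives $(A_2)$. Dividing $v$ and $E$ by $L_H$ gives $L_H\le1$ and does not affect \eqref{e:rule}.
\end{remark}

Between events, $(X,\eta)$ solves a locally Lipschitz equation of linear growth, and the next event is computed along this flow. Because of the timers, the solution exists on $[0,\infty)$, and $p$ is locally Lipschitz in time. For $E=0$ we have $|X(t)|\ge e^{-Lt}|X(0)|$, so integrating $(A_2)$ yields
\begin{equation}\label{e:Vlow}
V(X)\ge|X|/L .
\end{equation}

\begin{definition}[Order of a loop]\label{d:order}
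Every loop satisfying $(A_1),(A_2)$ has \emph{order} $0$. It has \emph{order} $r\ge1$, with constants $L,\kappa$, if in addition:
\begin{enumerate}
\item[(i)] $G(X,E)=AX+BE+\Phi(X)$, with $\Phi(0)=0$, $|A|+L_\Phi\le L$ and $|B|\le L$;
\item[(ii)] $\Phi(X+A^jBw)=\Phi(X)$ for all $X,w$ and $0\le j\le r-2$;
\item[(iii)] $\dot V\le-|X|+\kappa|d|/L$ along $\dot X=AX+\Phi(X)+d$.
\end{enumerate}
\end{definition}

\begin{remark}
Condition (ii) is void for $r=1$. In general it says that $E$ is integrated at least $r$ times before it affects $\Phi$. Condition (iii) holds with $\kappa=LL_V$ when the function in $(A_2)$ is globally Lipschitz, as for square roots of quadratic forms. This $\kappa$ may be larger than the best constant in $(A_2)$.
\end{remark}

\subsection{Inter--Event Times Valid at All Times}

\begin{lemma}\label{l:samp}
Suppose that $|\eps_i|\le\sigma|v_i|$ on $[t^i_k+\tau,t^i_{k+1})$ for all $i,k$, as is the case under \eqref{e:rule}. Then
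\[
|\eps(t)|\le\sigma|X(t)|+\int_{t-\tau}^t|\dot p|\qquad\text{for all }t\ge0 .
\]
\end{lemma}

\begin{proof}
Let $t^i_k$ be the last event of node $i$ up to time $t$. If $t<t^i_k+\tau$, then $|\eps_i(t)|=|p_i(t^i_k)-p_i(t)|\le\int_{t-\tau}^t|\dot p_i|$. Otherwise $|\eps_i(t)|\le\sigma|v_i(t)|$. Bound $|\eps_i|$ by the sum of the two terms and take the Euclidean norm over $i$. Minkowski's inequality and $|v|\le|X|$ give the claim.
\end{proof}

\begin{lemma}\label{l:filt}
Let $\omega>0$, $Q=s/(s+\omega)$, $S=Q^r$ and $m=1+\sqrt r$. For $0\le j\le r$, the $L^1$ gain of $s^{-j}S$ is at most $m\omega^{-j}$. The $L^1$ gain of $s(1-S)$ is at most $rm\omega$.
\end{lemma}

\begin{proof}
The impulse response of $(1-Q)Q^l$ is $\omega e^{-\omega t}\ell_l(\omega t)$, where the Laguerre polynomials $\ell_l$ are orthonormal for the measure $e^{-t}dt$ on $[0,\infty)$. Since $1-Q^j=\sum_{l<j}(1-Q)Q^l$, the Cauchy--Schwarz inequality bounds the gain of $1-Q^j$ by $\sqrt j$. Hence $Q^j$ has gain at most $m$ for $j\le r$. The claims follow from $s^{-j}S=(s+\omega)^{-j}Q^{r-j}$ and $s(1-S)=\omega\sum_{j=1}^rQ^j$.
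\end{proof}

For a loop of order $r$ we choose
\begin{equation}\label{e:design}
\theta=1+\kappa^{\frac1{r+1}},\qquad S(s)=\Big(\frac{s}{s+L\theta}\Big)^r,\qquad \sigma+(r+2)L\tau<\frac1{(1+\sqrt r)\,\theta}.
\end{equation}
The next lemma includes two perturbations $b,d$, which are needed only in Section~\ref{s:cl}.

\begin{lemma}\label{l:core}
Let the loop have order $r$, and let \eqref{e:design} hold. Let $\eps,b,d$ be piecewise continuous, with $d=0$ if $r=0$, and suppose that
\[
\dot X=G(X,S\eps)+d,\qquad p=H(X)-(1-S)\eps,\qquad |\eps(t)|\le\sigma|X(t)|+\int_{t-\tau}^t|\dot p|+b(t).
\]
Let $\eta$ be the state of the filter driven by $\eps$, and let $\|\cdot\|$ be the norm of $L^1[0,T]$. Then, for every $T$,
\[
\sup_{[0,T]}\big(|X|+|\eta|+|p|\big)+\|X\|+\|\eps\|+\|\dot p\|\le cD,\qquad D=V(X(0))+\|b\|+\|d\| .
\]
If $b$ and $d$ are integrable on $[0,\infty)$, then $X,\eta\to0$. For $r\ge1$, the same holds when $\Phi$ depends continuously on time and (i)--(iii) hold uniformly.
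\end{lemma}

\begin{proof}
Put $E=S\eps$ and $m=1+\sqrt r$. We first show that
\begin{equation}\label{e:gain}
\|X\|\le m\theta\|\eps\|+cD .
\end{equation}
For $r=0$ this follows from $(A_2)$. For $r\ge1$, let $w_0=E$ and $w_j(t)=\int_0^tw_{j-1}$, and define
\begin{equation}\label{e:xi}
\xi=X-\sum_{j=1}^rA^{j-1}Bw_j .
\end{equation}
Then $\xi(0)=X(0)$. In $\dot\xi$ the terms $A^jBw_j$ with $j<r$ cancel, and (ii) gives $\Phi(X)=\Phi(\xi+A^{r-1}Bw_r)$. Therefore
\[
\dot\xi=A\xi+\Phi(\xi)+\tilde d,\qquad \tilde d=A^rBw_r+\Phi(\xi+A^{r-1}Bw_r)-\Phi(\xi)+d .
\]
By (i), $|\tilde d|\le L^{r+1}|w_r|+|d|$. By (iii), $\|\xi\|\le\kappa L^r\|w_r\|+cD$. Lemma~\ref{l:filt} gives $L^j\|w_j\|\le m\theta^{-j}\|\eps\|$, so
\[
\|X\|\le\|\xi\|+\sum_{j=1}^rL^j\|w_j\|\le m\Big(\kappa\theta^{-r}+\sum_{j=1}^r\theta^{-j}\Big)\|\eps\|+cD .
\]
Now $\kappa\theta^{-r}\le\kappa^{1/(r+1)}$, and the sum is at most $1$ because $\theta\ge2$. This proves \eqref{e:gain}.

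By $(A_1)$, \eqref{e:shape} and Lemma~\ref{l:filt},
\[
\|\dot p\|\le L\|X\|+mL(1+r\theta)\|\eps\|+\|d\| .
\]
Integrating the assumed bound on $|\eps|$ and using \eqref{e:gain}, we get
\[
\|\eps\|\le\sigma\|X\|+\tau\|\dot p\|+\|b\|\le m\theta\big(\sigma+(r+2)L\tau\big)\|\eps\|+cD .
\]
The coefficient of $\|\eps\|$ is less than one by \eqref{e:design}. Thus $\|\eps\|\le cD$. Since the filter is stable, $X,\dot X,\eta,\dot\eta$ and $\dot p$ all have norm at most $cD$. The bound on the supremum follows from \eqref{e:Vlow}. Finally, an integrable function with integrable derivative tends to zero. Time invariance of $\Phi$ was not used.
\end{proof}

\begin{theorem}\label{t:1}
Let the loop \eqref{e:loop} have order $r\ge0$ with constants $L,\kappa$, and let $S,\sigma,\tau$ satisfy \eqref{e:design}. Then the nodes \eqref{e:node}, \eqref{e:rule} make the loop globally asymptotically stable, and every inter--event time of every node is at least $\tau$. In particular, one may take
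\[
\sigma=L\tau=\frac{1}{(r+4)(1+\sqrt r)\big(1+\kappa^{1/(r+1)}\big)} .
\]
If moreover $V(X)\le c|X|$, the loop is globally exponentially stable.
\end{theorem}

\begin{proof}
By Lemma~\ref{l:samp}, Lemma~\ref{l:core} applies with $b=d=0$. So $X$ and $\eta$ tend to zero and are bounded by $cV(X(0))$, and $\int_0^\infty|\dot p|\le cV(X(0))$. By Lemma~\ref{l:samp}, $\eps$ also tends to zero and is bounded by $cV(X(0))$. The bound on the inter--event times is part of \eqref{e:rule}.

If $V\le c|X|$, repeat the proof of Lemma~\ref{l:core} with the weight $e^{at}$ in the norms. The dissipation inequality loses the factor $1-ac$, the filter gains are continuous at $a=0$, and the factor $\tau$ becomes at most $\tau e^{a\tau}$. The strict inequality in \eqref{e:design} therefore still suffices for small $a>0$. Hence $\int_0^\infty e^{at}(|\dot X|+|\dot\eta|+|\dot p|)\le c|X(0)|$. Integrating the derivatives from $t$ to $\infty$, and using Lemma~\ref{l:samp} for $\eps$, gives the exponential bound.
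\end{proof}

\subsection{Loops That Are Smooth at the Origin}

We now drop conditions (i)--(iii), and assume instead that $G$ is of class $C^2$ near $(0,0)$. In this subsection $A$ and $B$ are its Jacobians at that point with respect to $X$ and $E$. By $(A_1)$, $|A|,|B|\le L$.

\begin{lemma}\label{l:lin}
The matrix $A$ is Hurwitz, and $|(sI-A)^{-1}B|\le\sqrt2\,\kappa$ for $\operatorname{Re}s\ge0$.
\end{lemma}

\begin{proof}
By $(A_2)$ and \eqref{e:Vlow}, the origin of $\dot X=G(X,0)$ is asymptotically stable. So no eigenvalue of $A$ has positive real part. Suppose that some lie on the imaginary axis. By the centre manifold theorem \cite[Ch.~1]{Carr}, there is then a locally invariant $C^2$ graph over the centre subspace, tangent to it at the origin. The reduced vector field is $C^2$, and its Jacobian at the origin has trace zero. Its divergence is therefore bounded by $c|X|$ near the origin.

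Solutions starting in a small ball of the manifold stay on it, and they satisfy $\int_0^\infty|X|\le V(X(0))\le c$. By Liouville's formula, the volume of the image of this ball under the reduced flow stays bounded away from zero. But asymptotic stability shrinks the ball uniformly to the origin, a contradiction. Hence $A$ is Hurwitz.

Next apply the input $\mu E$ from $X(0)=0$, and let $\mu\downarrow0$. By Gronwall's inequality, $X/\mu$ converges uniformly on $[0,T]$ to the response $X_{\rm lin}$ of the linearization. Thus $(A_2)$ gives $\int_0^T|X_{\rm lin}|\le\kappa\int_0^T|E|$. Letting $E$ approach an impulse, and then $T\to\infty$, gives $\int_0^\infty|e^{At}Bw|\,dt\le\kappa|w|$ for real $w$. Taking Laplace transforms, and splitting a complex $w$ into its real and imaginary parts, proves the bound.
\end{proof}

We use the filter
\begin{equation}\label{e:S2}
S(s)=\prod_{j=1}^r\frac{s-\lambda_j}{s-\lambda_j+3L},
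\end{equation}
with one of the following two choices:
\begin{enumerate}
\item[(a)] $r=1+\lceil\log_3\kappa\rceil$, and all $\lambda_j=0$;
\item[(b)] $r=n$, and the $\lambda_j$ are the eigenvalues of $A$, repeated according to multiplicity.
\end{enumerate}
Here $r$ is only the degree of the filter. In both cases $S$ is real and stable. Let $\alpha\in(0,L]$ be the distance from the spectrum of $A$ to the imaginary axis.

\begin{lemma}\label{l:freq}
The bounds
\[
|S(s)|\le1,\qquad |s(1-S(s))|\le4rL,\qquad |(sI-A)^{-1}B\,S(s)|\le1
\]
hold for $\operatorname{Re}s\ge0$ in case (a), and for $\operatorname{Re}s>-\alpha$ in case (b).
\end{lemma}

\begin{proof}
In both regions $\operatorname{Re}(s-\lambda_j)\ge0$. Hence the $j$th factor $Q_j$ of $S$ satisfies $|Q_j|\le1$ and $|1-Q_j|\le1$, and its denominator has modulus at least $3L$. This gives the first bound. The second follows from
\[
1-S=\sum_{j=1}^r(1-Q_j)Q_1\cdots Q_{j-1},\qquad s(1-Q_j)=3LQ_j+\lambda_j(1-Q_j),\qquad|\lambda_j|\le L .
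\]
For the third, put $R=(sI-A)^{-1}$, $P_j=\prod_{l\le j}(A-\lambda_lI)$ and $\pi_j=\prod_{l\le j}(s-\lambda_l)$. Iterating the identity $(s-\lambda)R=I+(A-\lambda I)R$ gives
\[
RBS=\sum_{j=1}^rP_{j-1}B\,\frac S{\pi_j}+P_rRB\,\frac S{\pi_r},\qquad\Big|\frac S{\pi_j}\Big|\le(3L)^{-j}.
\]
In case (a), $|P_j|\le L^j$, and Lemma~\ref{l:lin} gives $|RBS|\le\frac12+\sqrt2\,\kappa3^{-r}\le\frac12+\frac{\sqrt2}3<1$. In case (b), $P_n=0$ by the Cayley--Hamilton theorem and $|P_j|\le(2L)^j$. So $|RBS|\le\sum_{j\ge1}2^{j-1}3^{-j}=1$.
\end{proof}

Far from the origin a node must be allowed to transmit earlier. Given $\delta>0$ and $0<\tau_0\le\tau$, and writing $\eps_i(t)=p_i(t^i_k)-p_i(t)$, let
\begin{equation}\label{e:rule2}
t^i_{k+1}=\inf\big\{t\ge t^i_k+\tau_0\ :\ |\eps_i(t)|>\delta,\ \text{ or }\ t\ge t^i_k+\tau\text{ and }|\eps_i(t)|>\sigma|v_i(t)|\big\}.
\end{equation}
Lemma~\ref{l:samp} applies to this policy too.

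\begin{theorem}\label{t:2}
Assume $(A_1),(A_2)$, and let $G$ be $C^2$ near the origin. Choose \eqref{e:S2} according to (a) or (b), and let $\sigma\ge0$, $\tau>0$ satisfy
\begin{equation}\label{e:design2}
\sigma+(4r+2)\big(e^{L\tau}-1\big)<1 .
\end{equation}
Then there are $\tau_0,\delta>0$, depending on the loop and the design but not on the initial state, such that under \eqref{e:node}, \eqref{e:rule2}:
\begin{enumerate}
\item the loop is globally asymptotically stable, and all inter--event times are at least $\tau_0$;
\item along each solution, all but finitely many inter--event times are at least $\tau$;
\item each solution satisfies $X(t)=O(e^{-at})$, for some $a>0$ in case (a), and for every $a<\alpha$ in case (b).
\end{enumerate}
\end{theorem}

\begin{proof}
Write $Z=(X,\eta)$.

\emph{Step 1: a local estimate, independent of $\tau_0$ and $\delta$.} By \eqref{e:design2}, there is $\beta>1$ with
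\begin{equation}\label{e:beta}
\beta^2\big[\sigma+(4r+2)(e^{L\tau}-1)\big]<1 .
\end{equation}
In case (b), fix any $a\in(0,\alpha)$. In case (a), take $a\in(0,\alpha)$ so small that the bounds of Lemma~\ref{l:freq}, multiplied by $\beta$, hold for $\operatorname{Re}s\ge-a$. This is possible because the three functions are proper and stable. We claim that there is $\rho>0$ such that, if $|Z|+|\eps|<\rho$ on $[t_0,t_1)$, then on that interval
\begin{equation}\label{e:local}
|Z(t)|+|\eps(t)|\le c\,e^{-a(t-t_0)}Y,\qquad Y=|Z(t_0)|+\int_{t_0-\tau}^{t_0}|\dot p| .
\end{equation}

We may take $t_1$ finite. Let $\|w\|$ be the norm of $e^{a(t-t_0)}w(t)$ in $L^2[t_0,t_1]$. The eigenvalues of $A$ and $A_f$ have real parts less than $-a$, so free responses have norm at most $cY$. Parseval's identity gives
\[
\|E\|\le\beta\|\eps\|+cY,\qquad \|X\|\le\beta\|\eps\|+cY+c\,\|G(X,E)-AX-BE\| .
\]
The last norm is at most $o(1)(\|X\|+\|E\|)$ as $\rho\to0$. For small $\rho$ we thus have $\|X\|\le\beta^2\|\eps\|+cY$. By \eqref{e:shape},
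\[
\|\dot p\|\le L(\|X\|+\|E\|)+4rL\beta\|\eps\|+cY\le(4r+2)L\beta^2\|\eps\|+cY .
\]
Since $a\le L$, we have $\int_0^\tau e^{at}dt\le(e^{L\tau}-1)/L$. Lemma~\ref{l:samp} and Young's convolution inequality then give
\[
\|\eps\|\le\sigma\|X\|+\frac{e^{L\tau}-1}L\|\dot p\|+cY .
\]
By \eqref{e:beta}, $\|\eps\|\le cY$, and hence $\|Z\|+\|\dot Z\|+\|\dot p\|\le cY$. Integrating the derivative of $e^{2a(t-t_0)}|Z|^2$ proves \eqref{e:local} for $Z$. Lemma~\ref{l:samp} and the Cauchy--Schwarz inequality prove it for $\eps$.

The quantity $|Z|+|\eps|$ is continuous between events and does not increase at events. For $t_0=0$ we have $Y=|X(0)|$. So \eqref{e:local} shows that a solution with small $X(0)$ never reaches the level $\rho$, and Lyapunov stability follows.

\emph{Step 2: every solution enters the local region.} Since $A_f$ is Hurwitz, there is a norm $W(\eta)=\sqrt{\eta^TP\eta}$ with $\dot W\le-(1+\kappa|C_f|)|\eta|+c|\eps|$. As $|E|\le|\eps|+|C_f||\eta|$, there are $c_1,c_2$, independent of $\tau_0$ and $\delta$, such that
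\[
\dot V+\dot W\le-|Z|+c_1|\eps|,\qquad|\dot p|\le c_2(|Z|+|\eps|).
\]
Choose $\tau_0\le\tau$ with $(c_1+1)c_2\tau_0\le\frac12$, and put
\[
J(t)=\int_{t-\tau_0}^t|\dot p|,\qquad K(t)=\int_{t-\tau_0}^t(t'-t+\tau_0)|\dot p(t')|\,dt' .
\]
Then $\dot K=\tau_0|\dot p|-J$ and $0\le K\le\tau_0J$. The argument of Lemma~\ref{l:samp}, applied to the threshold $\delta$, gives $|\eps|\le\sqrt N\delta+J$. Hence $U=V+W+(c_1+1)K$ satisfies
\[
\dot U\le-\tfrac12(|Z|+J)+c_3\delta,\qquad c_3=(c_1+\tfrac12)\sqrt N .
\]
By \eqref{e:Vlow} and the continuity of $V$, we have $c|Z|\le U\le\chi(|Z|+J)$ for a function $\chi$ of class $\mathcal K_\infty$ that does not depend on $\delta$. By comparison, $\limsup_{t\to\infty}U\le\chi(2c_3\delta)$. Moreover,
\[
|\eps_i(t)|\le\delta+2\sup_{[t-\tau_0,t]}|p_i|\quad(t\ge\tau_0),\qquad |p|\le c|Z| .
\]
So, for sufficiently small $\delta$, every solution satisfies $|Z|+|\eps|<\rho$ from some time on.

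\emph{Step 3: conclusion.} By \eqref{e:local}, every solution converges at the rate $a$. An event that occurs before $t^i_k+\tau$ requires the left limit of $|\eps_i|$ to be at least $\delta$. Since $\eps\to0$, there are finitely many such events. In case (b), a convergent solution eventually stays in the region of Step~1 associated with any other $a\in(0,\alpha)$. This proves the last statement.
\end{proof}

\begin{remark}
With choice (b), the threshold $\sigma=\frac12$ and any $\tau<L^{-1}\ln\big(1+\frac1{8n+4}\big)$ are admissible, whatever the ISS gain. The compromise between transmissions and decay rate noted in \cite{EDB} thus disappears after the transient.
\end{remark}

\subsection{Optimality of the Exponent}

Fix $r\ge0$ and $0<\mu\le\frac15$. Consider the real--analytic plant with state $X=(\xi,\zeta)\in\R^2\times\R^r$ and scalar input $\bar v$ given by
\begin{equation}\label{e:bad}
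\dot\xi=\Omega\xi+(q-\mu)\xi,\qquad\dot\zeta_j=-2\zeta_j+\zeta_{j-1}\quad(1\le j\le r),\qquad\zeta_0:=\bar v-\xi_1,
\end{equation}
where
\[
\Omega=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad q=\frac{a}{a+b},\qquad a=\sqrt{1+\zeta_r^2}-1,\qquad b=\sqrt{1+|\xi|^2}.
\]
The nominal feedback is $v=\xi_1$, so that $E=\zeta_0$.

\begin{lemma}\label{l:bad}
This loop has order $r$, with $L=5$ and $\kappa=12/\mu$.
\end{lemma}

\begin{proof}
We have $0\le q<1$ and $q|\xi|\le a\le|\zeta_r|$. The Jacobian of $q\xi$ with respect to $\xi$ is symmetric, with eigenvalues $q$ and $q\big(1-|\xi|^2/(b(a+b))\big)$, both in $[0,1]$. Its derivative with respect to $\zeta_r$ has norm at most $|\xi|b/(a+b)^2\le1$. So $q\xi$ is Lipschitz with constant $\sqrt2$.

For $r=0$, take $V=|\xi|/\mu$. For $r\ge1$, take $\Phi=(q\xi,0)$. Then $|A|\le3$ and $|B|=1$, which gives (i). The vector $A^jB$ involves only $\zeta_1,\dots,\zeta_{j+1}$, which gives (ii). With $E=0$ and an additive disturbance $d$,
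\[
\frac d{dt}\big(|\xi|+2|\zeta|\big)\le-\mu|\xi|-|\zeta|+\sqrt5\,|d| .
\]
Thus (iii) holds for $V=(|\xi|+2|\zeta|)/\mu$, because $5\sqrt5<12$.
\end{proof}

\begin{theorem}\label{t:3}
For each $r\ge0$ there are $C_r,\kappa_r>0$ with the following property. Let $\kappa=12/\mu\ge\kappa_r$, and start \eqref{e:bad} at $\xi(0)=(2/\mu,0)$, $\zeta(0)=0$. Let $\bar v$ be any piecewise constant input under which $|\xi|$ reaches $|\xi(0)|/2$, for the first time at $T$. Then $\bar v$ switches at least twice in $(0,T)$, and the mean time between consecutive switches in $(0,T)$ is at most $C_r\kappa^{-1/(r+1)}$.
\end{theorem}

\begin{proof}
We have $\xi=\rho\,(\cos t,\sin t)$ with $\dot\rho=(q-\mu)\rho$, and $\rho\ge1/\mu$ on $[0,T]$. Moreover $0\le\int_0^Tq=\mu T-\ln2$. Hence $T>\pi$, and $M=\lfloor T/\pi\rfloor$ satisfies
\begin{equation}\label{e:budget}
T\le2\pi M,\qquad\int_0^T(q+\mu)\le2\mu T\le4\pi\mu M .
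\end{equation}
We shall use the following implication, valid on $[0,T]$ for $0<\beta\le1$:
\begin{equation}\label{e:imp}
|\zeta_r|\ge\beta\rho\quad\Longrightarrow\quad q+\mu\ge\beta/2 .
\end{equation}
Indeed, if $\beta\rho<1$, then $\mu\ge1/\rho>\beta$. Otherwise $a\ge\beta\rho-1\ge0$ and $b\le\rho+1$, so $q\ge(\beta\rho-1)/((1+\beta)\rho)\ge\beta/2-\mu$.

Consider the $M$ windows $|t-(l+\frac12)\pi|<\frac12$, $0\le l<M$. On each of them, $\dot\xi_1=\rho\,(-\sin t+(q-\mu)\cos t)$ has constant sign, and
\[
|\dot\xi_1|\ge(\cos\tfrac12-\sin\tfrac12)\rho\ge\rho/3 .
\]
Let $I$ be an open subinterval of a window on which $\bar v$ is constant. Put $h=|I|/(r+2)$ and $\rho_I=\sup_I\rho$. Since $|\dot\rho|\le\rho$, we have $\rho\ge\rho_I/e$ on $I$. Let $\Sigma$ be the shift $\Sigma w(t)=w(t+h)$. Within $I$,
\[
(\Sigma-e^{-2h})\zeta_j(t)=\int_0^he^{-2(h-t')}\zeta_{j-1}(t+t')\,dt',\qquad(\Sigma-1)\zeta_0(t)=-\int_0^h\dot\xi_1(t+t')\,dt' .
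\]
Take $t$ in the first of the $r+2$ subintervals of $I$ of length $h$. By these identities, $(\Sigma-1)(\Sigma-e^{-2h})^r\zeta_r(t)$ is an integral of $-\dot\xi_1$ over $[0,h]^{r+1}$, with a weight at least $e^{-2rh}\ge e^{-2}$. As $3e^3<61$,
\[
\big|(\Sigma-1)(\Sigma-e^{-2h})^r\zeta_r(t)\big|\ge\rho_Ih^{r+1}/61 .
\]
The absolute values of the coefficients of this difference operator add up to at most $2^{r+1}$. So $|\zeta_r|\ge\beta\rho$, with $\beta=(h/2)^{r+1}/61$, at one of the points $t,t+h,\dots,t+(r+1)h$. By \eqref{e:imp}, the sum of $q+\mu$ over these points is at least $\beta/2$. Integrating in $t$ gives
\begin{equation}\label{e:cost}
\int_I(q+\mu)\ge\frac1{61}\Big(\frac{|I|}{2r+4}\Big)^{r+2}.
\end{equation}

Let $\nu$ be the number of switches in $(0,T)$. They cut the windows into at most $\nu+M$ intervals, of total length $M$. By convexity, $\sum|I|^{r+2}\ge M^{r+2}/(\nu+M)^{r+1}$. Comparing \eqref{e:cost} with \eqref{e:budget}, we obtain
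\[
\nu+M\ge M\Lambda,\qquad\Lambda=\big(244\pi(2r+4)^{r+2}\mu\big)^{-1/(r+1)}.
\]
Choose $\kappa_r$ so that $\kappa\ge\kappa_r$ implies $\mu\le\frac15$ and $\Lambda\ge4$. Then $\nu-1\ge M(\Lambda-2)\ge M\Lambda/2\ge T\Lambda/(4\pi)$. The mean time between switches is at most $T/(\nu-1)\le4\pi/\Lambda$, which has the form $C_r\kappa^{-1/(r+1)}$.
\end{proof}

\begin{remark}
Rescaling time changes $L$ and leaves $\kappa$ unchanged. By Theorems~\ref{t:1} and~\ref{t:3}, for fixed $r$ and large $\kappa$, the best minimum inter--event time that can be guaranteed for all loops of order $r$ is therefore $\kappa^{-1/(r+1)}/L$, up to factors depending only on $r$. Theorem~\ref{t:3} does not restrict how $\bar v$ is computed, so it applies to every observer, controller and trigger. Since \eqref{e:bad} is analytic, it also shows that the transient in Theorem~\ref{t:2} cannot be removed.
\end{remark}

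\section{Classes of Systems Covered by the Results}\label{s:cl}

\subsection{Linear Systems}

A stabilizable and detectable linear plant, with a convergent Luenberger observer and a stabilizing linear feedback, gives $G=AX+BE$ with $A$ Hurwitz. Then $(A_2)$ holds with $V(X)=\int_0^\infty|e^{At}X|\,dt$. In this case no transient is needed.

\begin{corollary}\label{c:lin}
Assume $(A_1),(A_2)$, and let $G$ be linear. With the filter \eqref{e:S2}, chosen according to (a) or (b), and with parameters satisfying \eqref{e:design2}, the nodes \eqref{e:node}, \eqref{e:rule} give global exponential stability. All inter--event times are at least $\tau$.
\end{corollary}

\begin{proof}
The remainder $G-AX-BE$ vanishes, so \eqref{e:local} holds with $\rho=\infty$ and $t_0=0$.
\end{proof}

\subsection{Lipschitz Systems and a Separation Principle}

Consider the plant and the observer
\begin{equation}\label{e:lip}
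\dot x=A_px+B_p\bar u+\phi(x),\quad y=C_px,\qquad\dot{\hat x}=A_p\hat x+B_p\bar u+\phi(\hat x)+K_o(y^o-C_p\hat x),
\end{equation}
with $u=K_c\hat x$, where $\phi$ is globally Lipschitz and $\phi(0)=0$. The flexible--link model used in \cite{EDB} has this form. Choose the units of $u$ and $y$ so that $|K_c|,|C_p|\le1$. Put $A_c=A_p+B_pK_c$ and $A_o=A_p-K_oC_p$. Assume that there are positive definite $P_c,P_o$ such that, for all $x,z$,
\begin{enumerate}
\item[$(H_1)$] $x^TP_c\big(A_cx+\phi(x)\big)\le-|x|^2$;
\item[$(H_2)$] $z^TP_o\big(A_oz+\phi(x)-\phi(x-z)\big)\le-|z|^2$.
\end{enumerate}
Define
\[
L_c=\max\{|A_c|+L_\phi,|B_p|\},\quad\kappa_c=L_c|P_c|,\qquad L_o=\max\{|A_o|+L_\phi,|K_o|\},\quad\kappa_o=L_o|P_o| .
\]
The function $V_c(x)=(|P_c|\,x^TP_cx)^{1/2}$ satisfies $\dot V_c\le-|x|+|P_c||d|$ along $\dot x=A_cx+\phi(x)+d$. So the control loop, with output $K_cx$, has order $1$ and constants $L_c,\kappa_c$. In the same way, the error system
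\begin{equation}\label{e:err}
\dot z=A_oz+\phi(x(t))-\phi(x(t)-z)-K_o(y^o-y),
\end{equation}
with output $C_pz$, has order $1$ and constants $L_o,\kappa_o$, uniformly in the trajectory $x(\cdot)$.

If $y^o=\bar y$, a weighted sum of the two Lyapunov functions shows that the whole loop has order $1$, and Theorem~\ref{t:1} applies. With that choice, however, the convergence of the observer relies on the convergence of the plant. Whether this dependence can be avoided is the closing question of \cite{EDB}. Practical convergence of the estimate was obtained in \cite{EDB2,PPANH}. We obtain exact convergence by combining error shaping with two known devices: an output predictor \cite{KK} and a decaying threshold, which are used together in \cite{HAL}.

The sensors use \eqref{e:node} with a filter $S_o$. They use \eqref{e:rule} with a timer $\tau_o$, and with $\sigma|v_i(t)|$ replaced by $\vartheta(t)$. Here $\vartheta$ is any positive, continuous, integrable function known to the observer. The observer runs a copy of each sensor filter, $\hat p=C_p\hat x-(1-S_o)\hat\eps$, where
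\[
\hat\eps_i(t)=\begin{cases}\hat p_i(t^i_k)-\hat p_i(t),&t^i_k\le t<t^i_k+\tau_o,\\[2pt] \Pi_{\vartheta(t)}\big(\bar y_i(t)-\hat p_i(t)\big),&t^i_k+\tau_o\le t<t^i_{k+1},\end{cases}
\]
and $\Pi_\vartheta$ is the projection onto the ball of radius $\vartheta$ centred at the origin. It is driven by $y^o=\bar y-S_o\hat\eps$.

\begin{corollary}\label{c:sep}
Assume $(H_2)$, and let $S_o,\tau_o$ satisfy \eqref{e:design} with $r=1$, $\sigma=0$ and the constants $L_o,\kappa_o$. Then, for every piecewise continuous input $\bar u$ and all initial states, $z(t)\to0$ and $\sup|z|\le\psi(|z(0)|)$. The function $\psi$ does not depend on $\bar u$ or on $x(0)$, and it tends to zero at zero.

Assume also $(H_1)$, and let the actuator nodes use \eqref{e:node}, \eqref{e:rule}, \eqref{e:design} with $r=1$ and the constants $L_c,\kappa_c$. Then $(x,\hat x)=0$ is stable and globally attractive.
\end{corollary}

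\begin{proof}
For the sensor nodes, put $\tilde\eps=\eps-\hat\eps$ and $\tilde p=p-\hat p$. By \eqref{e:shape},
\[
y^o-y=S_o\tilde\eps,\qquad\tilde p=C_pz-(1-S_o)\tilde\eps .
\]
On $[t^i_k,t^i_k+\tau_o)$ we have $\tilde\eps_i(t)=\tilde p_i(t^i_k)-\tilde p_i(t)$. On $[t^i_k+\tau_o,t^i_{k+1})$ the vector $\eps_i=\bar y_i-p_i$ lies in the ball of radius $\vartheta$. Since the projection is nonexpansive, $|\tilde\eps_i|\le\min\{2\vartheta,|\tilde p_i|\}$ there. Arguing as in Lemma~\ref{l:samp}, we see that Lemma~\ref{l:core} applies to \eqref{e:err}, with $(X,\eps,p)=(z,\tilde\eps,\tilde p)$, $d=0$ and
\[
b=\min\{2\sqrt N\vartheta,|\tilde p|\}.
\]
This function is integrable, so $z\to0$.

The same lemma gives $b(t)\le|\tilde p(t)|\le c\big(|z(0)|+\int_0^tb\big)$. Using Gronwall's inequality on $[0,T]$, and the bound $b\le2\sqrt N\vartheta$ afterwards,
\[
|z(0)|+\int_0^\infty b\le\inf_{T\ge0}\Big(e^{cT}|z(0)|+2\sqrt N\int_T^\infty\vartheta\Big).
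\]
The right side tends to zero with $|z(0)|$. By Lemma~\ref{l:core}, a constant multiple $\psi(|z(0)|)$ of it bounds both $\sup|z|$ and $\int_0^\infty(|z|+|\tilde\eps|)$.

Finally, $\hat x$ obeys the control loop with the disturbance $d=K_o(C_pz+S_o\tilde\eps)$, and $\int_0^\infty|d|\le c\,\psi(|z(0)|)$. Lemmas~\ref{l:samp} and~\ref{l:core} give $\hat x\to0$ and $\sup|\hat x|\le c\big(|\hat x(0)|+\psi(|z(0)|)\big)$.
\end{proof}

The sensor and actuator timers can thus be chosen independently, of orders $1/(L_o\sqrt{\kappa_o})$ and $1/(L_c\sqrt{\kappa_c})$.

\section{A Comparison with Plain Sampling}\label{s:ex}

The following example can be computed exactly. Let $X\in\R^2$, let a single node transmit $v=X$, and let
\[
\dot X=(\Omega-\mu I)\bar v,\qquad\mu>0 .
\]
This loop has every order $r$, with $L=\sqrt{1+\mu^2}$, $V=|X|/\mu$ and $\kappa=L/\mu$. If plain samples $\bar v=X(t_k)$ are sent, then
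\[
|X(t_k+h)|^2=\big((1-\mu h)^2+h^2\big)|X(t_k)|^2,\qquad 0\le h\le t_{k+1}-t_k .
\]
The factor is always positive, and it is at least one when $h\ge2\mu/L^2=2/(L\kappa)$. If transmissions stop, a nonzero state diverges. Hence a nonzero solution can converge only if infinitely many inter--event times are shorter than $2/(L\kappa)$. This holds for every triggering rule, static or dynamic.

For $\mu=10^{-4}$, plain sampling therefore needs infinitely many intervals shorter than $2\cdot10^{-4}$. Corollary~\ref{c:lin} admits $\sigma=\frac12$ and $\tau=0.011$ with filter (a), which has degree $10$. With filter (b), which has degree $2$, it admits $\sigma=\frac12$ and $\tau=0.048$. The latter values remain valid as $\mu\to0$.

\section{Conclusion}\label{s:con}

Feeding the sampling error back through a local linear filter changes how the inter--event time depends on the ISS gain. For loops of order $r$ the guaranteed time is of order $\kappa^{-1/(r+1)}/L$, and no scheme with zero--order holds has a better worst--case exponent. For loops that satisfy $(A_1),(A_2)$ and are $C^2$ near the origin, the dependence on the gain disappears after a transient. For the Lipschitz systems \eqref{e:lip} under $(H_1),(H_2)$, the sensor and actuator triggers can be designed separately.

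The constants in Theorems~\ref{t:1} and~\ref{t:3} differ by a factor that depends on $r$, and we do not claim that the dependence on $n$ in Theorem~\ref{t:2} is optimal. The analysis assumes continuous--time filters at the nodes and a channel without noise or delay. Removing these assumptions is left for future work.

\end{document}
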